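# Identifying a Generic Linear Program from the Duality Gaps of the Predictor-Corrector Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Güler, Tapia and Zhang proved that the duality gaps of the Mizuno–Todd–Ye algorithm converge quadratically, by an argument that does not need the iterates to converge. We ask how much the gaps reveal about the iterates and about the problem. Consider programs with strictly feasible primal and dual, $m\ge3$ equality constraints, and $n\ge\max\{m+3,7\}$ variables. We prove that for almost every such program, any tail of the exact gap sequence of one nonterminating run determines the program and all its late iterates, up to scaling, permutation and duality. The starting point is arbitrary and unknown. Uniqueness holds among all programs of the same size, degenerate or not, and among all nondegenerate programs with at most $n$ variables. Moreover, $m(n-m)+n-1$ consecutive gaps, taken late enough, leave only finitely many inequivalent programs of the same size, while one gap fewer leaves infinitely many.

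## 1. Introduction

We study the pair of linear programs

$$\text{(LP)}\quad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

$$\text{(LD)}\quad \max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ s\ge0,$$

with $A\in\mathbb R^{m\times n}$. A pair $(x,s)$ is *strictly feasible* if it is positive and lies in the affine space

$$\mathcal A=\{(x,s): Ax=b,\ s\in c+\operatorname{range}(A^T)\}.$$

Its duality gap is $x^Ts$. Two programs are *equivalent* if their spaces $\mathcal A$ correspond under a composition of the following maps:

- a permutation of the indices;
- a scaling $(x,s)\mapsto(\Delta x,\rho\Delta^{-1}s)$, with $\Delta$ positive diagonal and $\rho>0$;
- the exchange of $x$ and $s$.

These maps commute with the predictor-corrector algorithm of Mizuno, Todd and Ye [11], and they multiply all gaps by one constant.

We use three hypotheses.

- **H0** $A$ has rank $m$, and there is a strictly feasible pair.
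- **H1** The program is *nondegenerate*: it has an optimal basis $B$, with complement $N$, such that $x^*_B>0$ and $s_N^*>0$.
- **H2** $m\ge3$, $n-m\ge3$ and $n\ge7$.

Every program below satisfies H0. Almost all data satisfying H0 also satisfy H1.

Much is known about how a program governs the progress of path following.

- The gaps of the predictor-corrector algorithm converge Q-quadratically under H0 alone (Ye, Güler, Tapia and Zhang [16], Mehrotra [10]).
- Its iterates converge to the analytic center of the optimal set (Gonzaga and Tapia [5]).
- Iteration counts of this and related methods are bounded through a curvature integral (Sonnevend et al. [13]), a scaling-invariant condition number (Monteiro and Tsuchiya [12]), or straight line complexity (Dadush et al. [3]).
- For generic $b$ and $c$, the degree and equations of the central curve are known (De Loera et al. [4]).

The analysis in [16] deliberately separates the gap sequence from the iteration sequence. This suggests the opposite question. *If only the gaps are recorded, what has been lost?*

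We show that under H2, for almost every program, the gaps of a nonterminating run retain both the program and its late iterates, up to equivalence (Theorems 4.1 and 4.2). Competing programs must be restricted in size, since a dummy variable cannot be detected. We allow all programs of the same size and all nondegenerate programs with at most $n$ variables.

The proof exploits the fact that a single corrector step misses the central path. The miss leaves terms with exponents $4-\frac12,\ 4-\frac14,\ 4-\frac18,\dots$ in the relation between successive gaps. Their coefficients reveal $n$. The growing denominators also prevent the run from satisfying any accidental algebraic relation. As a result, one run determines, up to an affine map, a whole piece of the hypersurface of possible corrector errors. The program is recovered from the tangent hyperplanes of that hypersurface and the first-order dynamics.

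We know of no published treatment of this question. Inverse optimization recovers programs from observed solution vectors [15]. For GMRES, a convergence curve does not even constrain the eigenvalues [6]. Closest in spirit are the theorems of Takens [14] and Aeyels [1] on recovering a state from scalar observations. They require a generic observation function, whereas ours is prescribed. We borrow the Hankel matrix from realization theory [7], and the relation between quadratic images of spheres and determinants from Kippenhahn [9]. The induction in Lemma 3.2 is akin to Kaplansky's treatment of pseudo-convergent sequences [8].

Section 2 describes the algorithm and expands one iteration near the solution. Section 3 contains the technical results, Section 4 the identification theorems, and Section 5 some remarks on their limits.

## 2. The Predictor-Corrector Algorithm

Write $e$ for the vector of ones, $e_i$ for the unit vectors, $\circ$ for the componentwise product, and $\|\cdot\|$ for the Euclidean norm. Fix $0<\beta\le1/4$ and put $\alpha=2\beta$. All runs use this same $\beta$. Let $\mu=x^Ts/n$, and let $\mathcal N(\alpha)$ be the set of strictly feasible pairs with $\|x\circ s-\mu e\|\le\alpha\mu$. Directions are obtained from

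$$s\circ d_x+x\circ d_s=\gamma\mu e-x\circ s,\qquad Ad_x=0,\qquad d_s\in\operatorname{range}(A^T).\tag{1}$$

**Large-step algorithm [11, 16].** Start anywhere in $\mathcal N(\beta)$. At $(x^k,s^k)$, solve (1) with $\gamma=0$, and take the largest step $\theta_k\le1$ along which $\|x\circ s-\mu e\|\le\alpha\mu$ remains true. If $\theta_k=1$, stop at an optimal pair. Otherwise call the new pair $(\hat x^k,\hat s^k)$, solve (1) there with $\gamma=1$, and take the full step to $(x^{k+1},s^{k+1})$.

By [11], the corrector maps $\mathcal N(\alpha)$ into $\mathcal N(\beta)$, and

$$\mu_{k+1}=(1-\theta_k)\mu_k\to0 .$$

Knowing the step lengths is therefore the same as knowing the gaps up to a common factor. A *run* is an execution that never stops. Put

$$E=e^\perp,\qquad \Sigma=\{\zeta\in E:\|\zeta\|=\alpha\}.$$

For $k\ge1$, the *state* of a run is

$$z_k=(\mu_k,\zeta_k),\qquad \zeta_k=\hat x^{k-1}\circ\hat s^{k-1}/\mu_k-e\in\Sigma .$$

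We also put $t_k=\mu_k\theta_k^2/(1-\theta_k)$.

Assume H1. Set $(u_i,v_i)=(x_i^*s_i,\ x_i/x_i^*)$ for $i\in B$ and $(u_j,v_j)=(s_j^*x_j,\ s_j/s_j^*)$ for $j\in N$. Then $u\circ v=x\circ s$, and $\mathcal A$ becomes

$$v=e+Qu,\qquad Q=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix},\qquad M_{ij}=-\frac{(A_B^{-1}A_N)_{ij}}{x_i^*s_j^*}.\tag{2}$$

Every $m\times(n-m)$ matrix $M$ occurs. For fixed $B$, the quantities $(A_B,M,x_B^*,s_N^*,y^*)$ are smooth coordinates for the data. Thus a property of almost all $M$ holds for almost all data satisfying H0. An equivalence only permutes the indices of $Q$ and multiplies $Q$ by a positive number.

Define

$$q(\xi)=\xi\circ Q\xi,\qquad a=Qe,\qquad g=Qa,$$

$$J=\operatorname{diag}(a)+Q,\qquad K=\operatorname{diag}(g)+\operatorname{diag}(a)Q .$$

Here $J$ and $K$ are the derivatives of $q$ at $e$ and at $a$. Since $Q$ is skew-symmetric, $q$, $J$ and $K$ take values in $E$.

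If $a\neq0$, we can scale $c$ so that $\|a\|=\alpha$. We then call the program *normalized*, and put

$$\Pi=I-aa^T/\alpha^2,\qquad R(w)=(I+J)w-2Ja .$$

The symmetric part $I+\operatorname{diag}(a)$ of $I+J$ is positive definite, so $R$ is an affine bijection of $E$.

A *Nash* function is one that is analytic and semialgebraic. We use the following standard facts [2]. The implicit function theorem holds for Nash functions, and every Nash germ is algebraic over the polynomials. On a connected Nash manifold, the zero set of a nonzero Nash function has lower dimension. Semialgebraic maps do not raise dimension. A semialgebraic subset of $\mathbb R^D$ of dimension less than $D$ lies in the zero set of a nonzero polynomial, and so has measure zero.

**Lemma 2.1.** *Assume H1. Along every run, $(1-\theta_k)/\mu_k\to\|a\|/\alpha$. If the program is normalized, there are $\varepsilon_0>0$ and Nash maps $t,\theta,F$ on $(-\varepsilon_0,\varepsilon_0)\times\Sigma$ such that $t_k=t(z_k)$, $\theta_k=\theta(z_k)$ and $z_{k+1}=F(z_k)$ whenever $\mu_k<\varepsilon_0$. They satisfy*

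$$t(\mu,\zeta)=1-\mu\,a^TR(q(\zeta))/\alpha^2+O(\mu^2),\tag{3}$$

$$F(\mu,\zeta)=\Big(\mu^2+O(\mu^3),\ \ a+\mu\,\Pi R(q(\zeta))+O(\mu^2)\Big),\tag{4}$$

*and locally they are jointly Nash in $(M,\mu,\zeta)$.*

**Proof.** A strictly feasible pair is determined by its products. Indeed, if $u\circ v=u'\circ v'$, the numbers $(u_i-u_i')(v_i-v_i')$ are nonpositive and sum to zero, which forces $u=u'$.

The pair with state $(\mu,\zeta)$ has $u=\mu\bar u$, where $\bar u\circ(e+\mu Q\bar u)=e+\zeta$. For small $\mu$, the implicit function theorem gives $\bar u$ as a Nash function equal to $e+\zeta$ at $\mu=0$.

Write the corrector displacement of $u$ as $\mu d^c$. By (1),

$$(e+\mu Q\bar u)\circ d^c+\mu\,\bar u\circ Qd^c=-\zeta,$$

so $d^c=-\zeta+O(\mu)$. The corrected pair has $u=\mu\tilde u$ with $\tilde u=e+O(\mu)$. Its products are $\mu(e+\mu w)$, where $w=q(d^c)=q(\zeta)+O(\mu)$.

Write the next predictor direction of $u$ as $-\mu d^p$. Then

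$$(e+\mu Q\tilde u)\circ d^p+\mu\,\tilde u\circ Qd^p=e+\mu w .$$

Hence $d^p=e+\mu(w-2a)+O(\mu^2)$ and

$$q(d^p)=a+\mu J(w-2a)+O(\mu^2).$$

After a step $\theta<1$, the products are $(1-\theta)\mu(e+\zeta_+)$, where

$$\zeta_+=\mu w+t\,q(d^p),\qquad t=\mu\theta^2/(1-\theta).$$

The algorithm therefore chooses the unique positive root $t$ of $\|\mu w+tq(d^p)\|=\alpha$. This gives $1/t_k\to\|a\|/\alpha$ and the first assertion.

If $\|a\|=\alpha$, the root equals $1$ and is simple at $\mu=0$, so it is Nash. So is the solution $\theta=1-\mu+O(\mu^2)$ of $t(1-\theta)=\mu\theta^2$. Finally, $\zeta_+=ta+\mu R(q(\zeta))+O(\mu^2)$, and $\|\zeta_+\|=\alpha$ yields (3) and (4). Each step allows $M$ as a parameter. ∎

## 3. Technical Results

All programs in this section are nondegenerate and normalized. By (4), every run has $z_k\to(0,a)$. Let $V=\{e,a\}^\perp$ be the tangent space of $\Sigma$ at $a$; it has dimension $n-2$. Define an operator on $V$, a vector in $V$, and a linear functional on $V$ by

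$$T=\Pi(I+J)K|_V,\qquad r=\Pi R(q(a)),\qquad \ell=a^T(I+J)K|_V .$$

Define affine functions on $E$ by

$$\varphi_0(w)=a^TR(w),\qquad \varphi_{j+1}(w)=\ell T^j\Pi R(w)\quad(j\ge0).$$

We begin with quantities that can be read from the gaps.

**Lemma 3.1.** *The recursion*

$$f_0=\alpha^2(1-t)/\mu,\qquad h_j=f_j(0,a),\qquad f_{j+1}(z)=\big(f_j(F(z))-h_j\big)/\mu$$

*defines Nash functions near $\{0\}\times\Sigma$, and*

$$f_j(0,\zeta)=\varphi_j(q(\zeta)),\qquad \partial_\zeta f_j(0,a)=\ell T^j,\qquad h_{j+1}=\ell T^jr.\tag{5}$$

*For large $k$, the numbers $h_j$ and $f_j(z_k)$ are obtained from $\mu_k,\mu_{k+1},\dots$ by a rule that does not depend on the program.*

**Proof.** Each numerator vanishes on $\mu=0$, so each quotient is Nash. For $j=0$, the first two formulas in (5) follow from (3). If they hold for $j$, then (4) gives

$$f_j(F(\mu,\zeta))=h_j+\mu\,\ell T^j\Pi R(q(\zeta))+O(\mu^2).$$

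This proves them for $j+1$, and gives $h_{j+1}$. The rule is

$$f_0(z_k)=\frac{\alpha^2(1-t_k)}{\mu_k},\qquad h_j=\lim_{k\to\infty}f_j(z_k),\qquad f_{j+1}(z_k)=\frac{f_j(z_{k+1})-h_j}{\mu_k}.\qquad∎$$

Our first genericity condition is the following.

- **G1** The Hankel matrix $(h_{i+j})_{i,j=1}^{n-2}$ is nonsingular.

Since $h_{i+j}=(\ell T^{i-1})\,T\,(T^{j-1}r)$, condition G1 says that $T$ is invertible, that $r,\dots,T^{n-3}r$ is a basis of $V$, and that $\ell,\dots,\ell T^{n-3}$ is a basis of its dual. In particular,

$$\Psi=(\mu,f_0,\dots,f_{n-3})$$

is then a system of Nash coordinates on $\mathbb R\times\Sigma$ near $(0,a)$.

The next lemma is the reason that one run suffices.

**Lemma 3.2.** *Assume G1, and let $G$ be a nonzero Nash germ on $\mathbb R\times\Sigma$ at $(0,a)$. Along every run, $G(z_k)\ne0$ for all large $k$.*

**Proof.** Use $\eta=\Pi\zeta\in V$ as a coordinate on $\Sigma$ near $a$. By (4), $\mu_{k-1}=\mu_k^{1/2}+O(\mu_k)$ and $\eta_k=O(\mu_k^{1/2})$. Applying (4) again,

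$$\eta_k=\mu_k^{1/2}(r+T\eta_{k-1})+O(\mu_k).$$

Put $\nu_i=1-2^{-i}$. Induction on $j$ gives, for each fixed $j$,

$$\eta_k=\gamma_j(\mu_k)+O(\mu_k^{\nu_{j+1}}),\qquad \gamma_j(\mu)=\sum_{i=1}^j\mu^{\nu_i}T^{i-1}r.\tag{6}$$

We claim that for every nonzero polynomial $P(\mu,\eta)$ there are $C\ne0$, a dyadic rational $\nu$, and $\rho<1$ such that

$$P(\mu_k,\tilde\eta_k)=\mu_k^{\nu}(C+o(1))\quad\text{for every sequence }\tilde\eta_k=\eta_k+O(\mu_k^\rho).\tag{7}$$

We use induction on the degree in $\eta$. Degree zero is clear. For positive degree, apply the claim to the nonzero components of $\partial_\eta P$. This gives a nonzero functional $\omega$, a dyadic $\nu$, and $\rho<1$ such that

$$\partial_\eta P(\mu_k,\tilde\eta_k)=\mu_k^\nu(\omega+o(1))\quad\text{whenever }\tilde\eta_k=\eta_k+O(\mu_k^\rho).$$

By G1, any $n-2$ consecutive vectors $T^jr$ form a basis. We can therefore choose $j$ with

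$$\nu_{j+1}\ge\rho,\qquad 2^j\nu\in\mathbb Z,\qquad \omega T^jr\ne0 .$$

If $\tilde\eta_k=\eta_k+O(\mu_k^{\nu_{j+2}})$, then (6) and the mean value theorem give

$$P(\mu_k,\tilde\eta_k)=P(\mu_k,\gamma_j(\mu_k))+\mu_k^{\nu+\nu_{j+1}}\big(\omega T^jr+o(1)\big).$$

The first term is a fixed polynomial, possibly zero, in $\mu_k^{1/2^j}$. The exponent $\nu+\nu_{j+1}$ is not a multiple of $2^{-j}$. Thus the leading terms cannot cancel, and (7) holds for $P$ with $\nu_{j+2}$ in place of $\rho$.

Finally, $G$ satisfies an equation $P_0+P_1G+\dots+P_lG^l=0$ with polynomial coefficients. Since $G\ne0$ and analytic germs have no zero divisors, we may take $P_0\neq0$. Every zero of $G$ is a zero of $P_0$, and (7) applies to $P_0$. ∎

Combining (5) and (6) with $\mu_{k+1}=\mu_k^2\theta_k^2/t_k$ gives the expansion mentioned in the introduction. For every $j$,

$$\mu_{k+1}=\mu_k^2+\Big(\frac{h_0}{\alpha^2}-2\Big)\mu_k^3+\frac1{\alpha^2}\sum_{i=1}^jh_i\,\mu_k^{4-2^{-i}}+O\big(\mu_k^{4-2^{-j-1}}\big).\tag{8}$$

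We now compare two programs. Primes refer to the second.

**Lemma 3.3.** *Suppose that the first program satisfies G1, that $n'\le n$, and that two runs have $\mu_k'=\mu_k$ for all large $k$. Then $n'=n$, and the second program satisfies G1. Moreover, there are an affine bijection $\Lambda$ of $E$ and a local diffeomorphism $\psi$ of $\Sigma$, with $\psi(a)=a'$, such that*

$$q'(\psi(\zeta))=\Lambda q(\zeta)\ \text{ for }\zeta\text{ near }a,\qquad \varphi_j'(\Lambda w)=\varphi_j(w)\ \text{ for }w\in E,\ 0\le j\le n-2.\tag{9}$$

**Proof.** Lemma 3.1 gives $h_j'=h_j$, and $f_j'(z_k')=f_j(z_k)$ for large $k$. By (5) for the second program, the matrix in G1 has rank at most $n'-2$. This proves the first two assertions.

Let $\hat\psi=(\Psi')^{-1}\Psi$. This local Nash diffeomorphism preserves $\mu$, sends $(0,a)$ to $(0,a')$, and sends $z_k$ to $z_k'$ for large $k$. Thus $f_{n-2}'(\hat\psi(z))-f_{n-2}(z)$ vanishes at all late $z_k$. By Lemma 3.2 it vanishes identically.

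Let $\psi$ be the restriction of $\hat\psi$ to $\mu=0$, and put $\Phi=(\varphi_0,\dots,\varphi_{n-2})$. By (5),

$$\Phi'(q'(\psi(\zeta)))=\Phi(q(\zeta)).$$

By G1 and the invertibility of $R$ and $R'$, both $\Phi$ and $\Phi'$ are affine bijections from $E$ to $\mathbb R^{n-1}$. Take $\Lambda=(\Phi')^{-1}\Phi$. ∎

To identify $\Lambda$ we study the tangent hyperplanes of $q(\Sigma)$. For $p\in\mathbb R^n$, put

$$C(p)_{ij}=(p_i-p_j)M_{ij}\quad(i\in B,\ j\in N),\qquad W(p)=\begin{pmatrix}0&C(p)\\C(p)^T&0\end{pmatrix}.$$

Then $\zeta^TW(p)\zeta=2p^Tq(\zeta)$. Let $S(p)$ be the symmetric operator on $E$ that represents this quadratic form. It is unchanged when a multiple of $e$ is added to $p$. We record three facts.

- **(a)** A point $\zeta\in\Sigma$ is critical for $p^Tq$ on $\Sigma$ exactly when it is an eigenvector of $S(p)$. The eigenvalue is then $2p^Tq(\zeta)/\alpha^2$.
- **(b)** $W(p)$ has $\operatorname{rank}C(p)$ eigenvalues of each sign. By interlacing, for each sign $S(p)$ has that many or one fewer.
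- **(c)** $\operatorname{tr}S(p)=-e^TW(p)e/n=-2p^Ta/n$.

Let $e_B$ be the indicator vector of $B$. Call $\zeta\in\Sigma$ *regular* if $q|_\Sigma$ is an immersion at $\zeta$. The remaining genericity conditions are as follows.

- **G2** $S(e_B)$ has the largest rank among all $S(p)$. Its nonzero eigenvalues are simple, and their eigenvectors in $\Sigma$ are regular.
- **G3** The entries of $M$ are distinct and all its minors are nonzero. If $\operatorname{rank}S(p)\le2$, then $p\in\operatorname{span}\{e,e_i\}$ for some $i$.
- **G4** $\sum_ia_i^3\ne0$, and every $a_i\ne0$. The numbers $\chi_i=1+a_i+g_i/a_i$ satisfy $\chi_i+\chi_j\neq0$ for $i\neq j$.

**Lemma 3.4.** *In the situation of Lemma 3.3, suppose that the first program also satisfies G2 and G3. After renumbering the variables of the second program, $\Lambda=\rho I$ and $a'=\rho a$ for some $\rho\ne0$.*

**Proof.** Let $\delta=\operatorname{rank}S(e_B)$. Under H2, which we assume from now on, G3 and (b) give $\delta\ge4$. By G2,

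$$\det(\lambda I-S(p))=\lambda^{n-1-\delta}\,\Gamma(\lambda,p),$$

where $\Gamma$ is a polynomial, monic of degree $\delta$ in $\lambda$. Define a linear bijection $L$ of $E$ and a linear functional $\sigma$ by

$$2p^Tw=\alpha^2\sigma(p)+2(Lp)^T\Lambda w\qquad(p,w\in E).$$

We first show that $\Gamma$ divides the homogeneous polynomial

$$\Omega(\lambda,p)=\det\big((\lambda-\sigma(p))I-S'(Lp)\big).$$

For $\zeta\in\Sigma$, take an oriented orthonormal tangent basis, apply the derivative of $q$, and let $p(\zeta)\in E$ be the cross product of the resulting $n-2$ vectors. This vector is analytic in $\zeta$ and orthogonal to the image of the tangent space. At regular points it spans the normal line. Put $\lambda(\zeta)=2p(\zeta)^Tq(\zeta)/\alpha^2$.

By (9) and (a), $\Omega(\lambda(\zeta),p(\zeta))=0$ near $a$. Since $\Sigma$ is connected, this holds on all of $\Sigma$.

Let $p$ be near the projection of $e_B$ onto $E$. By G2, $\Gamma(\cdot,p)$ has $\delta$ distinct roots, each with a regular eigenvector $\zeta$. For such a root $\lambda$, fact (a) shows that $(\lambda,p)$ is a multiple of $(\lambda(\zeta),p(\zeta))$, so $\Omega(\lambda,p)=0$. The remainder of $\Omega$ on division by $\Gamma$ thus vanishes for an open set of $p$, and hence identically.

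Now let $p=L^{-1}(e_i-e/n)$. The quadratic form of $S'(e_i)$ is $2\zeta_i(Q'\zeta)_i$, a product of two linear forms. It has at most one eigenvalue of each sign. Therefore, counting multiplicities, $\Gamma(\cdot,p)$ has at most one root on each side of $\sigma(p)$.

If $\sigma(p)>0$, then $S(p)$ has at least $\delta-1\ge3$ positive eigenvalues and at most one negative eigenvalue. This contradicts (b). The case $\sigma(p)<0$ is symmetric. Hence $\sigma(p)=0$ and $\operatorname{rank}S(p)\le2$.

As this holds for every $i$, we have $\sigma=0$, and G3 gives

$$L^{-1}(e_i-e/n)=\rho_i\,(e_{\pi(i)}-e/n).$$

These $n$ vectors are pairwise independent, so $\pi$ is a permutation. They sum to zero, so all $\rho_i$ equal one number $\rho$. After renumbering, $L=\rho^{-1}I$ and $\Lambda=\rho I$.

Row $i$ of $Q$ is nonzero and vanishes at $i$ and at another index. Thus $\zeta_i$ and $(Q\zeta)_i$ are independent forms on $E$, and $S(e_i)$ has two nonzero eigenvalues. By the divisibility, they are the two nonzero eigenvalues of $S'(e_i)/\rho$. Fact (c) gives $a_i'=\rho a_i$. ∎

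It remains to show that the four conditions are generic.

**Theorem 3.1.** *Assume H2 and fix $0<\beta\le1/4$. For almost every $M$ we have $a\ne0$, and the normalized program satisfies G1–G4.*

**Proof.** The equation $a=0$ defines a subspace of codimension $n-1$, so its complement is connected. After clearing denominators, each requirement in G1 and G4 says that some Nash function on this complement is nonzero. One example therefore suffices for each requirement.

*Condition G4.* If $M$ has two ones in one row and zeros elsewhere, then $\sum a_i^3\ne0$. If all entries of $M$ equal $\kappa>0$, then $a_i=\kappa(n-m)$ on $B$ and $a_i=-\kappa m$ on $N$. In that case every $\chi_i$ equals $1+\kappa(n-m)-\kappa m$, which is positive when $\|a\|=\alpha$.

*Condition G1.* Number the indices so that $1\in B$ and $2\in N$. Let $\iota_j=1$ on $B$ and $\iota_j=-1$ on $N$. In this part, $j$ and all sums range over $3,\dots,n$. Put

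$$Q_{12}=\kappa,\qquad Q_{j2}=j\varepsilon\quad(j\in B),\qquad Q_{j1}=j\varepsilon\quad(j\in N).$$

Complete $Q$ by skew-symmetry and zeros. Choose $\kappa=\alpha/\sqrt2+O(\varepsilon)$ so that $\|a\|=\alpha$.

Then $a_j=j\varepsilon$ and $(a_1,a_2)=(\kappa,-\kappa)+O(\varepsilon)$. Writing $\doteq$ for equality up to $O(\varepsilon^2)$,

$$g_1\doteq\kappa a_2,\qquad g_2\doteq-\kappa a_1,\qquad g_j\doteq-\iota_j\kappa a_j .$$

The components $\xi_j$ are coordinates on $V$, also at $\varepsilon=0$. Put $\bar a=\sum a_j$. The equations $e^T\xi=a^T\xi=0$ give

$$a_2\xi_1+a_1\xi_2=\sum(\bar a+a_j)\xi_j .$$

For bounded $\xi\in V$, the vector $\omega=K\xi$ therefore satisfies

$$\omega_j\doteq g_j\xi_j,\qquad \omega_1+\omega_2\doteq\kappa\sum\iota_ja_j\xi_j,\qquad \omega_1-\omega_2\doteq\kappa\sum(2\bar a+a_j)\xi_j .$$

In particular $\omega=O(\varepsilon)$. We have $\ell\xi=(a+a\circ a-g)^T\omega$. The first two components of $a+a\circ a-g$ are $\pm\kappa+2\kappa^2+O(\varepsilon)$, and the others are $O(\varepsilon)$. Hence

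$$(T\xi)_j\doteq-\iota_j\kappa a_j\xi_j,\qquad \ell\xi\doteq\kappa^2\sum\big(2\bar a+(1+2\iota_j\kappa)a_j\big)\xi_j .$$

Also $R(q(a))=-\kappa^2a+O(\varepsilon)$ and $R(q(a))_j\doteq-(\kappa^2+2)g_j$. Thus

$$r_j\doteq\kappa a_j\big(\kappa+\iota_j(\kappa^2+2)\big).$$

As $\varepsilon\to0$, the matrix $T/\varepsilon$ tends to a diagonal matrix with distinct nonzero entries. Since $\alpha/\sqrt2<1/2$, the limits of $\ell/\varepsilon$ and $r/\varepsilon$ have no zero components. Vandermonde's determinant now gives G1 for small $\varepsilon>0$.

Conditions G2 and G3 are invariant under scaling $M$, so for them we drop the normalization.

*Condition G2.* The operator $S(p)$ formed from $M$ equals the operator $S(e_B)$ formed from $C(p)$. So the largest rank over all $(M,p)$ is attained at $p=e_B$ for almost all $M$.

Consider the set $\mathcal I$ of all $(M,\zeta,\lambda,\tau)$ with $\zeta\in\Sigma$, $\lambda\ne0$ and

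$$M\zeta_N=\lambda\zeta_B+\tau e,\qquad M^T\zeta_B=\lambda\zeta_N+\tau e.$$

These equations say that $S(e_B)\zeta=\lambda\zeta$. Since $2\zeta_B^TM\zeta_N=\lambda\alpha^2$, both $\zeta_B$ and $\zeta_N$ are nonzero. As linear equations for $M$ they therefore have rank $n-1$, and they are consistent exactly when

$$\lambda(\|\zeta_B\|^2-\|\zeta_N\|^2)+2\tau\,e_B^T\zeta=0 .$$

Where $e_B^T\zeta=0$, this confines $\zeta$ to a product of spheres of dimension $n-4$, with $\lambda$ and $\tau$ free. That part of $\mathcal I$ has dimension $m(n-m)-1$.

Where $e_B^T\zeta\ne0$, the equation determines $\tau$. That part of $\mathcal I$ is a Nash manifold of dimension $m(n-m)$. It has four components, given by the signs of $\lambda$ and $e_B^T\zeta$. They are permuted transitively by the sign changes of $M$ and $\zeta$, which preserve regularity.

One point of this manifold has $M$ equal to the matrix of ones and $\zeta$ constant on $B$ and on $N$. There $Q\xi=0$ for every tangent vector $\xi$, and $Q\zeta$ has no zero component. So the derivative $\xi\mapsto\xi\circ Q\zeta$ is injective, and $\zeta$ is regular.

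It follows that the points of $\mathcal I$ with $e_B^T\zeta=0$, or with $\zeta$ not regular, form a set of dimension less than $m(n-m)$. Almost every $M$ avoids its projection. For such $M$ the nonzero eigenvalues are also simple, because an eigenspace of dimension at least two contains a nonzero vector orthogonal to $e_B$.

*Condition G3.* Assume that $M$ has distinct entries and nonzero minors. Let $\operatorname{rank}S(p)\le2$ and $C=C(p)$. By (b), $\operatorname{rank}C\le2$.

Suppose that $\operatorname{rank}C=2$. Then $\dim\ker S(p)\ge n-3>\dim\ker W(p)$, so some $\zeta\in E$ has $C\zeta_N=e$ and $C^T\zeta_B=e$. The sums $e^T\zeta_B$ and $e^T\zeta_N$ both equal $\zeta_B^TC\zeta_N$ and add to zero, so both vanish. Write $C=[e\ \ \xi^1]\,Z\,[e\ \ \xi^2]^T$ with factors of rank two. The equation $C\zeta_N=e$ forces $Z_{22}=0$. Consequently

$$C_{ij}=\xi_i-\xi_j\quad\text{for some }\xi\in\mathbb R^n.\tag{10}$$

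If $p$ is constant on $N$, we may take $p_N=0$. Then $C=\operatorname{diag}(p_B)M$, and $p$ has exactly $\operatorname{rank}C$ nonzero entries. Rank two is impossible, since $C$ would have a zero row although $C\zeta_N=e$. So $p$ is as G3 requires. The same holds if $p$ is constant on $B$.

Otherwise $C$ has no zero row or column. If its rank is one, it has no zero entry, and $M_{ij}=\xi_i\xi_j/(p_i-p_j)$ for some $\xi\in\mathbb R^n$. After removing one translation and two scalings, such matrices depend on $2n-3$ parameters.

If the rank is two, consider the points $(p_i,\xi_i)$ in the plane. By (10), either points $i\in B$ and $j\in N$ coincide, or $M_{ij}$ is the slope of the line through them. Two points indexed by $B$ cannot coincide, since two entries of $M$ would then be equal. The same is true of $N$. Thus the coincidences form $l$ disjoint pairs, each leaving one entry of $M$ free. Slopes are invariant under translation and dilation, so $M$ depends on at most $2(n-l)-3+l\le2n-3$ parameters.

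By H2, $2n-3<m(n-m)$. The exceptional matrices therefore have measure zero. ∎

## 4. Identification from the Duality Gaps

We can now prove the main result.

**Theorem 4.1.** *Let a program satisfy H0–H2, have $a\neq0$, and satisfy G1–G4 after normalization. (Almost every program satisfying H0 and H2 does so.) Take any run on it. Suppose that a run on a nondegenerate program with $n'\le n$ variables has $\theta_k'=\theta_k$ for all large $k$. Then*

*(i) $n'=n$, and $n-2$ is the rank of the infinite Hankel matrix $(h_{i+j})_{i,j\ge1}$ of the coefficients in (8);*

*(ii) the two programs are equivalent;*

*(iii) an equivalence carries the $k$th iterate of one run to the $k$th iterate of the other, for all large $k$.*

**Proof.** Normalize the first program. The ratio $\mu_k'/\mu_k$ is eventually constant, so we can scale $c'$ to make it $1$. By Lemma 2.1, the second program is then normalized too. Lemma 3.3, G1 and (5) give (i).

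By Lemma 3.4, we may assume $\Lambda=\rho I$ and $a'=\rho a$. We have

$$\varphi_0(w)=(a+a\circ a-g)^Tw-2\sum_ia_i^3,$$

and $\varphi_0'(\rho w)=\varphi_0(w)$ on $E$. Comparing constant terms and using G4 gives $\rho^3=1$. Hence $\Lambda=I$ and $a'=a$, so also $\Pi'=\Pi$ and $V'=V$. Comparing linear terms shows that $g'-g$ is a multiple of $e$. Since $e^Tg=-\|a\|^2=e^Tg'$, we obtain $g'=g$.

Let $\dot\varphi_j$ be the linear part of $\varphi_j$. By (5),

$$\dot\varphi_jK|_V=\ell T^j,\qquad \varphi_{j+1}=\dot\varphi_jK\Pi R,$$

and likewise for the second program. By (9), $K'V=KV$ and $\varphi_j'=\varphi_j$ for $j\le n-2$. Thus for $w\in E$ the vector $K\Pi R(w)-K'\Pi R'(w)$ lies in $KV$ and is annihilated by $\dot\varphi_0,\dots,\dot\varphi_{n-3}$. By G1 it is zero. Taking linear parts,

$$K\Pi(I+J)=K'\Pi(I+J')\quad\text{on }E.$$

The quantities

$$Ka=2a\circ g,\qquad Ke=g+a\circ a,\qquad (I+J)e=e+2a,\qquad a^T(I+J)=(a+a\circ a-g)^T$$

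are the same for both programs. We can therefore remove $\Pi$, and extend the identity from $E$ to $\mathbb R^n$:

$$K(I+J)=K'(I+J').$$

Multiply on the left by $\operatorname{diag}(a)^{-1}$. The left side becomes

$$Y=\big(\operatorname{diag}(g_i/a_i)+Q\big)\big(I+\operatorname{diag}(a)+Q\big).$$

Since $Q^2$ is symmetric,

$$Y_{ij}-Y_{ji}=(\chi_i+\chi_j)Q_{ij}.$$

The same formula holds with $Q'$, so G4 gives $Q'=Q$.

Because $M$ has no zero entry, the zero pattern of $Q$ determines the unordered partition $\{B,N\}$. The normal form (2) now proves (ii).

Finally, $Q'=Q$ implies $\Psi'=\Psi$, and Lemma 3.1 gives $\Psi(z_k')=\Psi(z_k)$. Hence $z_k'=z_k$ for large $k$. A state determines its predicted pair and therefore its corrected pair, which proves (iii). ∎

Next we remove nondegeneracy of the second program and use only finitely many gaps. Say that a program *produces* a finite string of numbers if they are the first step lengths obtained on entering the algorithm at a corrector step, from some strictly feasible pair with $\|x\circ s-\mu e\|=\alpha\mu$. Every string $\theta_k,\dots,\theta_l$ with $k\ge1$ from an execution is produced in this sense. Put

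$$D=m(n-m)+n-2.$$

A string of $D$ step lengths corresponds to $D+1$ gaps.

**Theorem 4.2.** *For almost every program satisfying H0 and H2, for every run on it, and for all sufficiently large $k$, the following statements hold among all programs with the same $m$ and $n$ that satisfy H0.*

*(i) Only finitely many inequivalent programs produce $\theta_k,\dots,\theta_{k+D-1}$, and all of them are nondegenerate.*

*(ii) Infinitely many inequivalent programs produce $\theta_k,\dots,\theta_{k+D-2}$.*

*(iii) For some finite $l$, every program that produces $\theta_k,\dots,\theta_l$ is equivalent to the given one.*

**Proof.** Scale a program and its entry pair so that $x=e$ and $s=e+\zeta$ with $\zeta\in\Sigma$. Together they are then specified by $\zeta$ and the null space of $A$. These configurations form a semialgebraic manifold of dimension $D$. The degenerate ones form a subset of smaller dimension, since some primal or dual basic solution must then have a zero basic component.

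The first $D$ step lengths, where they exist, define a semialgebraic map from this manifold to $\mathbb R^D$. The image of the degenerate configurations has dimension less than $D$. So does the set of values with infinite fiber, since such fibers have dimension at least one. Choose a nonzero polynomial $H$ that vanishes on both sets.

Fix a normalized $M_0$ satisfying G1. Let $U$ be a small connected neighborhood of $(M_0,0,a(M_0))$ in the $D$-dimensional manifold of triples $(M,\mu,\zeta)$ with $M$ normalized. By (4), we can choose $U$ so that $F$ maps it into itself, G1 holds on it, and $\Psi$ is injective for each fixed $M$. Let $\vartheta_i(z)=\theta(F^i(z))$. These are Nash functions on $U$.

We claim that

$$d\vartheta_0\wedge\dots\wedge d\vartheta_{D-1}\not\equiv0.\tag{11}$$

Otherwise, let $j<D$ be the first index for which $d\vartheta_j$ is a combination of its predecessors, with quotients of Nash functions as coefficients. By Lemma 3.2, composition with $F$ sends nonzero Nash functions to nonzero ones. We may therefore pull the relation back by $F$ repeatedly. This shows that every $d\vartheta_i$ is a combination of $d\vartheta_0,\dots,d\vartheta_{j-1}$.

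Choose a point of $U$ at which these $j$ differentials are independent, $\mu>0$, and $M$ satisfies G1–G4. Through it passes a nonconstant curve on which all $\vartheta_i$ are constant. By Theorem 4.1, $M$ takes finitely many values on the curve, so it is constant. By Lemma 2.1, the step lengths of a normalized program determine its gaps. By Lemma 3.1, $\Psi$ is then constant on the curve as well. This contradicts injectivity and proves (11).

The same argument with $M$ fixed shows that the Jacobian of $(\vartheta_0,\dots,\vartheta_{n-2})$ with respect to $(\mu,\zeta)$ is not identically zero.

Let $G$ be the product of this Jacobian, the Jacobian in (11), and $H(\vartheta_0,\dots,\vartheta_{D-1})$. It is a nonzero Nash function on $U$. For almost every $M$ near $M_0$, its germ in $(\mu,\zeta)$ at $(0,a)$ is nonzero. Countably many such neighborhoods cover the normalized matrices satisfying G1. Hence, for almost every $M$, Lemma 3.2 gives $G(M,z_k)\ne0$ along every run for all large $k$.

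For such $k$, the nonvanishing of $H$ proves (i). The nonvanishing of the two Jacobians shows that the level set of $(\vartheta_0,\dots,\vartheta_{D-2})$ through $(M,z_k)$ is locally a curve on which $M$ is not constant. Each equivalence class contains finitely many normalized matrices, so (ii) follows.

For (iii), consider the finitely many configurations that yield the string in (i). Each either departs from $(\theta_i)$ at some later index or reproduces the entire tail. In the second case its program is equivalent to the given one, by Theorem 4.1. Take $l$ beyond all the departures. ∎

**Corollary 4.1.** *For almost every program satisfying H0 and H2, the conclusions of Theorem 4.1 also hold when the second program is any program of the same size satisfying H0.*

**Proof.** By Theorem 4.2(i), the second program is nondegenerate. ∎

## 5. Summary and Concluding Remarks

The quadratic convergence theorem of [16] controls the gaps without reference to the convergence of the iterates. We have shown that, for almost every program satisfying H0 and H2, the gaps of a nonterminating run nevertheless determine the late iterates and the program, up to equivalence and among programs of the same size. Quadratic convergence is the mechanism behind this. It creates the exponents $1-2^{-i}$ in (6), on which Lemma 3.2 rests.

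Two restrictions cannot be dropped.

- **A size bound on the second program is needed.** Append a variable with cost one and a zero column, and start it at the value $\mu_0$. It equals $\mu_k$ at every iteration, and no step length changes.
- **Some programs must be excluded.** Suppose that $M$ has equal nonzero row sums and equal column sums, and start on the central path with $\mu_0$ small. Then $u$ stays constant on $B$ and on $N$, and the step lengths depend on $M$ only through these sums. A family of dimension $(m-1)(n-m-1)$ thus shares one gap sequence.

We have not settled the sizes excluded by H2, the case in which the given program is itself degenerate, or the shorter step rule of [16, Corollary 4.1]. We also have no bound on the index $l$ in Theorem 4.2(iii).

Finally, the results concern exact arithmetic. The gaps decrease doubly exponentially, and the rule in Lemma 3.1 divides by them repeatedly. We make no claim that a program can be recovered stably from rounded gaps.
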